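# Performative Algorithmic Recourse: A Tight Competitive Ratio for Logistic Regression under Bounded Model Change

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning-augmented recourse uses a prediction of the future model to lower the price of recourse. However, if the model is retrained on the individuals who follow the recourse, acting on a prediction can make it false. We study how close to optimal a recourse can be for the model that it causes. Consider logistic regression, an $L^1$ cost with weight $\lambda$, labels unaffected by recourse, and retrained models within $L^\infty$ distance $\alpha$ of the original. Given access to the retraining procedure, our algorithm brings every individual's price within a factor $1+2\alpha/\lambda$ of the optimum in hindsight, up to an additive $\epsilon$. It uses a pseudo-polynomial number of retrainings, needs no contraction assumption, and is exactly optimal when its prediction is self-fulfilling. We prove that this factor is the best possible when finite feature spaces are allowed. Any smaller constant is PPAD-hard to achieve with mixed recommendations, and may be unattainable with deterministic ones.

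## 1 Introduction

Algorithmic recourse tells an individual who was rejected by a model, such as a loan applicant, which changes would lead to acceptance (Wachter et al., 2018; Ustun et al., 2019). The model may be updated before these changes are complete. Robust recourse protects against every nearby model, but this protection can be expensive (Upadhyay et al., 2021). Kayastha, Gkatzelis, and Jabbari (2026) proposed to reduce the expense with an unreliable prediction of the future model.

Their framework takes the prediction as given. They suggest that a designer could obtain one by anticipating the effect of the recourse on the training data, and they leave this for future work, along with multiplicative guarantees and actionability constraints. The difficulty is that the problem is circular: the best recourse depends on the future model, and that model is trained on the people who followed the recourse. The standard remedy is to alternate between the two steps. Its analysis requires the feedback to be a contraction (Perdomo et al., 2020; Avasarala et al., 2026), whereas optimal recourse under an $L^1$ cost is not even continuous in the model.

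Our goal is to find out what a designer can promise each individual about the model that will actually evaluate them. We measure this by the ratio between the individual's price and the lowest price available to them under that model.

**Our Results** We consider logistic regression with $L^1$ cost weighted by $\lambda$, fixed labels, and model change at most $\alpha$ in the $L^\infty$ norm. For general feasible sets and a designer who can query the retraining procedure, we identify the optimal ratio as
$$1+2\alpha/\lambda .$$

First, we achieve this ratio for all individuals simultaneously, up to an additive $\epsilon$ (Theorem 3.5). The algorithm starts from the prediction and revises a recourse only when the improvement is large. The number of retrainings is linear in $1/\epsilon$ and in the total worst-case price of the initial recourses. The ratio does not depend on the dimension, the population size, the scale of the features, or the quality of the prediction, and it drops to $1$ if the prediction is self-fulfilling. Under an analogous bound on model change, and given oracles for training and recourse, the theorem extends to other model classes, to labels that respond to recourse, and to every robustness-consistency weighting.

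Second, we prove a matching lower bound for ordinary ridge-regularized logistic regression over a finite feature space (Theorem 3.6). If identical individuals may be split among several recourses, ratio $1$ is always attainable, but achieving any constant below $1+2\alpha/\lambda$ is PPAD-hard. Without splitting, it is NP-hard to tell whether ratio $1$ is attainable or even that constant is unattainable.

### 1.1 Related Work

The closest work is by Kayastha et al. (2026), whose price, uncertainty set, and weighted objective we adopt. They give an optimal algorithm for robust or consistent recourse under generalized linear models. Kyaw et al. (2026) treat other norms for the model change, and point out that no method for generating the predictions is available. In both papers the future model does not depend on the recourse.

Altmeyer et al. (2023) showed experimentally that recourse shifts the retrained model. König et al. (2025) characterize, in causal terms, when recourse stays valid after refitting. Avasarala et al. (2026) compute stable solutions for causal recourse with quadratic costs and sufficiently weak feedback. Yang and Zhu (2026) and Jabbari (2026) study competition among applicants. To our knowledge, none of these works bounds the competitive ratio of individual recourse against the retrained model.

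Our setting is an instance of performative prediction (Perdomo et al., 2020). Anagnostides et al. (2026) show that computing a performatively stable model is PPAD-complete just beyond the contractive regime. Farina and Perdomo (2026) avoid contraction by mixing over models. We keep a single, exactly retrained model and ask how much optimality the individuals must give up.

Our upper bound uses an approximate potential function, an idea from the study of games (Monderer and Shapley, 1996; Chen and Roughgarden, 2009; Candogan et al., 2013). Our lower bound reduces from the Pure-Circuit problem of Deligkas et al. (2022). Christodoulou et al. (2023) likewise pair non-existence of approximate pure equilibria with NP-hardness, for congestion games. The new ingredients here are a potential whose error can be charged to the cost of recourse, and an amplification argument showing that this charge is tight.

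## 2 Preliminaries

Consider models $f_\theta:\mathbb R^d\to[0,1]$, a set $\Theta$ of possible future parameters, and a real-valued loss $\ell\ge0$. There are $n$ individuals. Individual $i$ has features $x_i^0$, a feasible set $\mathcal X_i\ni x_i^0$, and a cost function $c_i:\mathcal X_i\to\mathbb R_+$. Given $\lambda>0$, the *price* of a recourse $x$ and its worst-case value are
$$J_i(x,\theta)=\ell(f_\theta(x),1)+\lambda c_i(x),\qquad \bar J_i(x)=\sup_{\theta\in\Theta}J_i(x,\theta).$$
We assume that these suprema are finite and that all minima below are attained.

In the learning-augmented framework, the robustness of $x$ is $\bar J_i(x)-\min \bar J_i$. Its consistency for a prediction $\hat\theta$ is $J_i(x,\hat\theta)-\min J_i(\cdot,\hat\theta)$. Minimizing their combination with weights $\beta$ and $1-\beta$ is equivalent to minimizing
$$J_i^\beta(x,\hat\theta)=\beta\bar J_i(x)+(1-\beta)J_i(x,\hat\theta),\qquad\beta\in[0,1].$$

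In the *logistic setting*, $f_\theta(x)=\sigma(\theta\cdot x)$ with $\sigma(t)=1/(1+e^{-t})$, and $\ell$ is cross-entropy. The cost is $c_i(x)=\|x-x_i^0\|_1$, and $\Theta$ is the neighborhood $\Theta_\alpha=\{\theta:\|\theta-\theta_0\|_\infty\le\alpha\}$ of the original model $\theta_0$.

## 3 Performative Learning-Augmented Framework

A *profile* $\mathbf x=(x_1,\dots,x_n)$ assigns a recourse to each individual. After moving to $x$, individual $i$ has label $1$ with probability $y_i(x)$. We say that labels are *fixed* if each $y_i$ is constant. The learner's training loss is
$$\mathcal L(\mathbf x,\theta)=L(\theta)+\sum_{i=1}^n\Big[y_i(x_i)\,\ell(f_\theta(x_i),1)+(1-y_i(x_i))\,\ell(f_\theta(x_i),0)\Big],$$
where $L$ is an arbitrary real-valued function that accounts for other data and regularization. The retrained model is
$$T(\mathbf x)\in\arg\min_{\theta\in\Theta}\mathcal L(\mathbf x,\theta).$$
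This covers a learner who restricts updates to $\Theta$, as well as an unrestricted learner whose updates land in $\Theta$. All ties are broken by a fixed rule.

**Definition 3.1 (Self-fulfilling prediction).** A prediction $\hat\theta$ is *self-fulfilling* if the profile with $x_i=\arg\min_x J_i^\beta(x,\hat\theta)$ satisfies $T(\mathbf x)=\hat\theta$.

**Definition 3.2 (Competitive profile).** A profile is *$(\rho,\epsilon)$-competitive* if every individual $i$ has
$$J_i^\beta(x_i,T(\mathbf x))\le\rho\min_{x\in\mathcal X_i}J_i^\beta(x,T(\mathbf x))+\epsilon .$$

At $\beta=0$, this compares the realized price with the optimal price in hindsight.

For the lower bound we also allow *mixed profiles* $\pi$. Here individual $i$ stands for a group of identical people, spread over $\mathcal X_i$ according to a distribution $\pi_i$, and $T(\pi)$ minimizes the expected training loss. A mixed profile is competitive if the inequality holds at every point in the support of every $\pi_i$. Profiles without mixing are called *pure*.

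Some access to the retraining procedure is necessary for any guarantee of this form.

**Observation 3.3.** *In the logistic setting with $\beta=0$, no ratio $\rho$ depending only on $\alpha$ and $\lambda$ guarantees that a single recourse is $(\rho,1)$-competitive for all models in $\Theta_\alpha$.*

*Proof.* Let the feasible set be $\mathbb R^2$, and let $\theta_0=(w,0)$ and $x^0=(-1,b)$, with $w\ge\alpha$ and $b\to\infty$. Under the model $(w,\alpha)$, staying at $x^0$ has price at most $1$, so the recourse must have cost at most $(\rho+1)/\lambda$. Under $(w,-\alpha)$, such a recourse has price at least $\alpha b-O(1)$. Raising the first feature until the score is zero has price $\lambda\alpha b/w+O(1)$. Hence $\rho\ge w/\lambda$, and $w$ is arbitrary. ∎

### 3.1 Computing Competitive Recourses

We first identify the measure of model change that matters. Define the *score* $s_\theta(x)=\ell(f_\theta(x),0)-\ell(f_\theta(x),1)$, which for cross-entropy is the logit, and let
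$$g_i(x,\theta)=(1-y_i(x))\,s_\theta(x)-(1-y_i(x_i^0))\,s_\theta(x_i^0).$$
For fixed labels, $g_i$ is the score gained through recourse, weighted by the probability that the label is $0$.

**Assumption 3.4.** There is a known $\Delta\ge0$ such that $|g_i(x,\theta)-g_i(x,\theta')|\le\Delta\,c_i(x)$ for all $i$, all $x\in\mathcal X_i$, and all $\theta,\theta'\in\Theta$.

This assumption holds in the following cases.

- In the logistic setting with fixed labels, $g_i(x,\theta)=(1-y_i)\,\theta\cdot(x-x_i^0)$. Hölder's inequality gives $\Delta=2\alpha$.
- If labels instead satisfy $|y_i(x)-y_i(x_i^0)|\le\chi c_i(x)$, then $g_i$ has the additional term $(y_i(x_i^0)-y_i(x))\,\theta\cdot x_i^0$. We may take $\Delta=2\alpha(1+\chi\max_i\|x_i^0\|_1)$.
- For any model class with fixed labels and a metric cost, $\Delta$ can be any common Lipschitz constant of the differences $s_\theta-s_{\theta'}$.

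**Algorithm 1: LazyRecourse**

*Input:* the individuals, $\lambda$, $\beta$, $\Delta$, a prediction $\hat\theta$, a tolerance $\epsilon$, and access to $T$.

1. For every $i$, set $x_i\gets\arg\min_{x\in\mathcal X_i}J_i^\beta(x,\hat\theta)$.
2. Set $\theta\gets T(\mathbf x)$.
3. For every $i$, compute a candidate and the *excess* of the current recourse over it:
$$x_i'\gets\arg\min_{x\in\mathcal X_i}\big\{J_i^\beta(x,\theta)+(1-\beta)\Delta c_i(x)\big\},$$
$$\delta_i\gets J_i^\beta(x_i,\theta)-J_i^\beta(x_i',\theta)-(1-\beta)\Delta c_i(x_i').$$
4. If $\delta_i\le\epsilon$ for every $i$, return $\mathbf x$.
5. Set $x_i\gets x_i'$ for every $i$ with $\delta_i>\epsilon$, and go to line 2.

Line 3 is the usual learning-augmented recourse problem with $\lambda$ increased to $\lambda+(1-\beta)\Delta$. The candidate pays this surcharge and the current recourse does not. The algorithm uses the labels and the training data only through $T$.

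**Theorem 3.5.** *Suppose Assumption 3.4 holds. Let $\rho=1+(1-\beta)\Delta/\lambda$, and let $P=\sum_i\bar J_i(x_i)$ for the profile in line 1.*

1. *For every prediction and every $\epsilon>0$, Algorithm 1 stops after at most $1+\rho P/\epsilon$ retrainings and returns a pure $(\rho,\epsilon)$-competitive profile.*
2. *If the prediction is self-fulfilling, it stops after one retraining and returns a $(1,0)$-competitive profile.*
3. *For $\epsilon=0$, the positive excesses, summed over all individuals and rounds, total at most $\rho P$. If the feasible sets are finite, the algorithm stops with a $(\rho,0)$-competitive profile.*

*In the logistic setting with fixed labels, $\rho=1+2(1-\beta)\alpha/\lambda$.*

*Proof Sketch.* Take $\beta=0$. Up to terms that do not affect their respective choices, the learner's loss on individual $i$ and that individual's price differ only by $g_i(x_i,\theta)$. If we charge $i$ an additional $g_i(x_i,\theta)-\inf_{\theta'}g_i(x_i,\theta')$, then the learner and all individuals minimize one common function. This charge lies between $0$ and $\Delta c_i(x_i)$. Hence every revision that survives the surcharge lowers the common function, and retraining never raises it. The full proof is in Appendix A.1. ∎

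The rounds need not be simulated. Suppose cohorts with the same features and labels arrive in sequence, and the learner retrains on the fixed old data and the latest cohort. At $\beta=0$, part 3 bounds the total price over any horizon by $\rho\,(\mathrm{OPT}+P)$, where $\mathrm{OPT}$ is the sum of the optimal prices in hindsight.

The algorithm is also efficient in the logistic setting, provided that $L$ is the ridge-regularized loss of an explicit dataset and each $\mathcal X_i$ is an explicit finite set or bounded polytope. Retraining is then a strongly convex problem. Line 3 is an enumeration or a convex program, since $J_i^\beta$ is convex in $x$. It suffices to compute each excess, and the improvement offered by each candidate, to within $\epsilon/4$, and to use the threshold $\epsilon/2$. Every revision then has true improvement at least $\epsilon/4$, and every final excess is at most $\epsilon$. The same proof gives a running time polynomial in the input length, $\rho P$, and $1/\epsilon$.

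### 3.2 Optimality of the Ratio

We now restrict attention to the logistic setting with $\beta=0$. Call an instance *standard* if the following hold.

- All individuals share one explicit finite feature space $\mathcal X$ and have fixed labels in $\{0,1\}$.
- $L(\theta)$ is $\frac12\|\theta\|_2^2$ plus the cross-entropy loss on an explicit old dataset. The original model $\theta_0$ minimizes $L$ and rejects every individual.
- For every mixed profile, the unrestricted minimizer of the training loss lies in $\Theta_\alpha$.

Every standard instance has a $(1,0)$-competitive mixed profile. Indeed, $T$ is continuous in $\pi$ by strong convexity, so Kakutani's theorem applies to the best-response correspondence.

**Theorem 3.6.** *Fix rationals $\alpha,\lambda>0$ and $1\le\rho<1+2\alpha/\lambda$. The following hold for standard instances in which all features, weights, and prices are polynomially bounded.*

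1. *Finding a $(\rho,1)$-competitive mixed profile is PPAD-hard.*
2. *It is NP-hard to distinguish instances that have a self-fulfilling prediction from instances that have no pure $(\rho,1)$-competitive profile. In particular, instances of the second kind exist.*

On these same instances, Algorithm 1 finds a pure $(1+2\alpha/\lambda,\,1)$-competitive profile in polynomial time.

*Proof Sketch.* We use individuals as switches. Each has two useful recourses, whose costs are $1$ and slightly less than $1/\rho$, up to scaling. To force a $\rho$-competitive choice from one to the other, the loss of the cheaper recourse must vary by about $\lambda(\rho-1/\rho)$. Through retraining, the choice drives two model weights to opposite ends of their ranges. This changes the score difference between the two recourses by almost $2\alpha(1+1/\rho)$. The output of the switch therefore exceeds its input exactly when $\rho<1+2\alpha/\lambda$.

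An individual whose score depends on a weight also pushes on that weight during training, so switches cannot be connected freely. However, the surplus lets a switch control another whose features are slightly larger than its own. A chain of logarithmic length then amplifies a signal enough to drive arbitrary logic gates. The full proof is in Appendix A.2. ∎

## 4 Conclusion and Discussion

For logistic regression, the bound on model change that robust recourse already assumes is enough to control the feedback between recourse and retraining. It yields the ratio $1+2\alpha/\lambda$, and for general feasible sets no polynomial-time algorithm improves this constant unless PPAD is solvable in polynomial time.

Several questions remain. First, our lower bound uses $\beta=0$ and a finite feature space. Better ratios may be possible for convex feasible sets such as $\mathbb R^d$, for $0<\beta<1$, or when only expected prices are compared. Second, our benchmark holds the realized model fixed. A designer might lower prices further by deliberately steering the learner to another model. Third, the guarantee concerns the price, so it implies acceptance only when the optimal price is small enough. Finally, we assume exact retraining on a fixed population, and leave sampled populations and experiments to future work.

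## A Omitted Details from Section 3

### A.1 Proof of Theorem 3.5

Define the adjusted price
$$\tilde J_i(x,\theta)=J_i^\beta(x,\theta)+(1-\beta)\Big(g_i(x,\theta)-\inf_{\theta'\in\Theta}g_i(x,\theta')\Big).$$
By Assumption 3.4 and the inequality $J_i^\beta\ge\lambda c_i$, every $\theta\in\Theta$ satisfies
$$0\le J_i^\beta(x,\theta)\le\tilde J_i(x,\theta)\le J_i^\beta(x,\theta)+(1-\beta)\Delta c_i(x)\le\rho J_i^\beta(x,\theta)\le\rho\bar J_i(x).\tag{1}$$

Let $\Lambda(\theta)=L(\theta)+\sum_i(1-y_i(x_i^0))s_\theta(x_i^0)$, and define the potential
$$\Psi(\mathbf x,\theta)=(1-\beta)\Lambda(\theta)+\sum_i\tilde J_i(x_i,\theta).$$
The training loss of individual $i$ equals $\ell(f_\theta(x_i),1)+(1-y_i(x_i))s_\theta(x_i)$. Therefore
$$\mathcal L(\mathbf x,\theta)=\Lambda(\theta)+\sum_i\big[\ell(f_\theta(x_i),1)+g_i(x_i,\theta)\big].$$
It follows that $\Psi(\mathbf x,\theta)-(1-\beta)\mathcal L(\mathbf x,\theta)$ does not depend on $\theta$, and so
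$$T(\mathbf x)\text{ minimizes }\Psi(\mathbf x,\cdot)\text{ over }\Theta.\tag{2}$$

Let $\mathbf x^t$ and $\theta^t=T(\mathbf x^t)$ be the profile and the model in round $t$. Let $E_t$ be the total excess of the individuals revised in that round. By (1), each of them has $\tilde J_i(x_i',\theta^t)\le\tilde J_i(x_i^t,\theta^t)-\delta_i$. Together with (2), this gives
$$\Psi(\mathbf x^{t+1},\theta^{t+1})\le\Psi(\mathbf x^{t+1},\theta^t)\le\Psi(\mathbf x^t,\theta^t)-E_t.\tag{3}$$
Suppose the first $k$ rounds do not terminate. Summing (3), then applying (2) to $\mathbf x^1$, and finally applying (1), we obtain
$$\sum_{t=1}^kE_t\le\Psi(\mathbf x^1,\theta^{k+1})-\Psi(\mathbf x^{k+1},\theta^{k+1})\le\sum_i\tilde J_i(x_i^1,\theta^{k+1})\le\rho P.\tag{4}$$

Each of these rounds has $E_t>\epsilon$, so $k\le\rho P/\epsilon$. At termination, every $i$ and every $x\in\mathcal X_i$ satisfy
$$J_i^\beta(x_i,\theta)\le J_i^\beta(x,\theta)+(1-\beta)\Delta c_i(x)+\epsilon\le\rho J_i^\beta(x,\theta)+\epsilon.$$
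This proves part 1.

If the prediction is self-fulfilling, each $x_i^1$ minimizes $J_i^\beta(\cdot,\theta^1)$. No excess is then positive, which proves part 2.

For $\epsilon=0$, inequality (4) is the bound claimed in part 3. By (3), $\Psi(\mathbf x^t,T(\mathbf x^t))$ strictly decreases until termination. No profile can repeat, so the algorithm stops if the feasible sets are finite. ∎

### A.2 Proof of Theorem 3.6

The hypothesis $\rho<1+2\alpha/\lambda$ is equivalent to $\lambda/\rho+2\alpha(1+1/\rho)>\rho\lambda$. By continuity, we can fix rationals $a\in(0,\alpha)$, $\gamma\in(0,1/\rho)$, and $\omega\in(1,4/3]$ such that
$$\lambda\gamma+2h>\rho\lambda,\qquad\text{where } h=a(1+\gamma)/\omega^3.\tag{5}$$
We first turn a circuit into a threshold network, and then turn the network into a recourse instance.

#### From circuits to networks

A Pure-Circuit instance has a set $V$ of nodes, each of which is the output of exactly one gate. A solution assigns a value in $\{0,1,\bot\}$ to every node so that all gates are satisfied. There are two kinds of gate.

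- A NOR gate has two inputs and one output. The output must be $1$ if both inputs are $0$, and must be $0$ if either input is $1$.
- A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs must equal it.

Finding a solution is PPAD-complete (Deligkas et al., 2022, Theorem 2.1). Our construction also permits a NOR gate to involve the same node more than once.

A *network* has $m$ units with weights $w_{ij}$, biases $b_i$, and sizes $k_i\ge1$, satisfying
$$|b_i|+\sum_j|w_{ij}|\le10\quad\text{for all }i,\qquad\qquad\sum_ik_i|w_{ij}|\le\omega^2k_j\quad\text{for all }j.\tag{6}$$
Given $z\in[-1,1]^m$, the input of unit $i$ is $u_i=b_i+\sum_jw_{ij}z_j$. Call $z_i$ *high* if $z_i\ge1/\omega$ and *low* if $z_i\le-1/\omega$. We say that $z$ *solves* the network if $z_i$ is high whenever $u_i\ge1$ and low whenever $u_i\le-1$.

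**Lemma A.1.** *Every circuit can be converted in polynomial time into a network with polynomially bounded sizes, each of whose solutions yields a solution of the circuit.*

*Proof.* Let $r$ be the least integer with $\omega^r\ge8|V|$. For each node $\nu$, create a chain of units $(\nu,0),\dots,(\nu,r)$, where $(\nu,p)$ has size $\omega^p$. For $p\ge1$, give $(\nu,p)$ the input $\omega z_{(\nu,p-1)}$. In a solution, a high or low value propagates along the chain. Write $z_\nu=z_{(\nu,r)}$, and decode it as $1$ if it is high, $0$ if it is low, and $\bot$ otherwise.

It remains to specify the input of the first unit of each chain. Recall that $1/\omega\ge3/4$.

If $\nu$ is the NOR of $\mu$ and $\mu'$, use the input $-4(z_\mu+z_{\mu'})-2$. This is at least $4$ when both values are low, and at most $-1$ when either is high.

If $\nu$ and $\nu'$ are the outputs of a PURIFY gate with input $\mu$, use $4z_\mu+1$ and $4z_\mu-1$, respectively. Both are at least $2$ when $z_\mu$ is high, and both are at most $-2$ when it is low. Moreover, the first is at least $1$ if $z_\mu\ge0$, and the second is at most $-1$ if $z_\mu\le0$. Hence the decoded values satisfy every gate.

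The first condition in (6) is immediate. The second holds with equality for every unit other than the last of a chain. For a last unit, its left side is at most $8|V|\le\omega^r$. ∎

#### The recourse instance

The construction uses positive integers $W,Q,M,D,U,N$, which we choose below.

**Coordinates.** There is a reference coordinate $0$, two *wire* coordinates $iA$ and $iB$ for each unit $i$, and a *tag* coordinate for each individual. Let $e_l$ denote the unit vector of coordinate $l$. For a wire coordinate $l$, set $\tilde e_l=e_l-We_0$. Define
$$K_i=Mk_i,\qquad v_i=\tilde e_{iB}-\gamma\tilde e_{iA}.$$
For a model $\theta$, write
$$t_l=\theta\cdot\tilde e_l,\qquad z_i=-\frac{\theta\cdot v_i}{a(1+\gamma)}=\frac{\gamma t_{iA}-t_{iB}}{a(1+\gamma)}.$$

**Individuals.** For each unit $i$, define four points:
$$A_i=K_i\Big(\omega^{-3}\sum_jw_{ij}v_j-h(1+b_i)e_0\Big),\qquad S_i=A_i-\gamma K_ie_{iA},$$
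$$B_i=S_i+K_ie_{iB},\qquad C_i=\tfrac12B_i-WK_ie_0 .$$
Unit $i$ has two individuals. Its *mover* has label $0$, starts at $S_i$, and owns $S_i,A_i,B_i$. Its *companion* has label $1$, starts at $C_i$, and owns only $C_i$.

We then modify each point by writing the value $D$ in its owner's tag coordinate, and keep the same names. The common feature space $\mathcal X$ consists of these $4m$ points. The mover's cost is $\gamma K_i$ at $A_i$ and $K_i$ at $B_i$. Moving to a point owned by someone else costs at least $2D$.

**Old data.** Let $\tau_0=1$, and let $\tau_l=0$ for each tag coordinate $l$. For the reference coordinate and each tag coordinate, include $N$ copies of $e_l$. Give label $1$ to $N_l$ of them, where $|N_l-N\sigma(\tau_l)|\le1$, and label $0$ to the rest.

Let $a'=(a+a/\omega)/2$ and $\xi=(a-a/\omega)/4$. For each wire coordinate $l$, include the point $Q\tilde e_l$ once with each label. Also include the two points $U(\pm\tilde e_l-a'e_0)$ with label $0$.

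**Parameters.** Choose the parameters in the following order, each just large enough up to rounding.

1. Choose $W$ with $\min\{\gamma,1-\gamma\}W\ge\kappa+\rho\lambda+1$, where $\kappa=11h+2\alpha+2$.
2. Choose $Q$ with $Q\tanh(Q(\alpha-a)/4)\ge2W$. Set $F=a+Q+1/\xi+2W$.
3. Choose $M$ with $\gamma(1-1/\omega)M/2\ge F+10m$ and
$$M\min\{1,\ \lambda\gamma+2h-\rho\lambda,\ \lambda(1-\rho\gamma)\}>2\rho+1.\tag{7}$$
This is possible by (5) and $\gamma<1/\rho$. Set $K=\max_iK_i$.
4. Choose $D$ with $2\lambda D>\rho(2WK+1)+1$. Set $\Gamma=2m\max_{x\in\mathcal X}\|x\|_\infty$.
5. Choose $U\ge\max\{2/\xi,\ 2\Gamma+4W\}$.
6. Choose $N\ge10(Z+2)/\zeta$, where $Z=\Gamma+4m(QW+U(W+a))$ and
$$\zeta=\min\Big\{1,\ \frac\xi a,\ \frac{\alpha-a}{4W},\ \frac1{11hK+D}\Big\}.$$

All of these integers are polynomial in $|V|$, so the construction takes polynomial time.

#### Analysis

A training point $(x,y)$ contributes $(\sigma(\theta\cdot x)-y)x$ to the gradient. In what follows, $\theta$ is either $\theta_0$ or the unrestricted minimizer for some mixed profile. We write $G$ for the individuals' total contribution to the gradient at $\theta$, with $G=0$ in the case of $\theta_0$. In all cases $\|G\|_\infty\le\Gamma$.

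Our first lemma shows that the old data keeps every weight in a fixed range, and that a large gradient drives a wire weight close to one end of its range.

**Lemma A.2.** *The reference and tag coordinates satisfy $|\theta[l]-\tau_l|\le\zeta$. Every wire coordinate satisfies $|t_l|\le a$ and*
$$G[l]\ge F\ \Rightarrow\ t_l\le-a/\omega,\qquad G[l]\le-F\ \Rightarrow\ t_l\ge a/\omega.$$
*Moreover, $z\in[-1,1]^m$ and $\theta\in\Theta_\alpha$.*

*Proof.* On a reference or tag coordinate, the points other than the $N$ copies of $e_l$ contribute at most $Z$ to the gradient in absolute value. The first-order condition gives
$$\big|(\theta[l]-\tau_l)+N(\sigma(\theta[l])-\sigma(\tau_l))\big|\le Z+2 .$$
The two summands have the same sign, and $\sigma'\ge1/10$ on $[-2,2]$. If $|\theta[l]-\tau_l|>\zeta$, the left side would exceed $N\zeta/10\ge Z+2$. This proves the first claim.

Consequently $\bar a=a'\theta[0]$ lies in $[a/\omega+\xi,\ a-\xi]$, and $|W\theta[0]|\le2W$. On a wire coordinate, the first-order condition reads
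$$\psi(t_l)=-G[l]-W\theta[0],$$
where
$$\psi(t)=t+Q\tanh(Qt/2)+U\big[\sigma(U(t-\bar a))-\sigma(-U(t+\bar a))\big].$$
Each of the three summands of $\psi$ is odd and strictly increasing. We have
$$\psi(a)\ge U\tanh(U\xi/2)\ge U/2\ge\Gamma+2W,$$
$$\psi(a/\omega)\le a+Q+Ue^{-U\xi}\le F-2W.$$
The first inequality gives $|t_l|\le a$, and hence $|z_i|\le1$. The second gives the two implications.

Finally, $\psi((\alpha-a)/2)\ge2W$ by the choice of $Q$. So the model $\theta_0$, for which $G=0$, has $|t_l|\le(\alpha-a)/2$. Since $\theta[l]=t_l+W\theta[0]$, every wire coordinate satisfies
$$|\theta[l]-\theta_0[l]|\le a+(\alpha-a)/2+2W\zeta\le\alpha.$$
On the other coordinates the difference is at most $2\zeta\le\alpha$. ∎

We next compute the scores. By the definitions of $A_i$, $z$, and $h$,
$$\theta\cdot A_i=-hK_i(1+u_i)-hK_i(1+b_i)(\theta[0]-1)+D\,\theta[l],$$
where $l$ is the mover's tag coordinate. Lemma A.2 and the choice of $\zeta$ give
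$$|\theta\cdot A_i+hK_i(1+u_i)|\le1.\tag{8}$$

We have $|1+u_i|\le11$. Also, $W\theta[0]$ and every wire weight lie within $\alpha$ of $W$. Therefore the scores of $B_i$, $S_i$, and $C_i$, divided by $K_i$, lie within $\kappa$ of $(1-\gamma)W$, $-\gamma W$, and $-(1+\gamma)W/2$, respectively. By the choice of $W$,
$$\theta\cdot B_i,\ \ -\theta\cdot S_i,\ \ -\theta\cdot C_i\ \in\ \big[(\rho\lambda+1)K_i,\ 2WK_i\big].\tag{9}$$
In particular, $\theta_0$ rejects every individual. The instance is thus standard, and its features, weights, and prices are polynomially bounded.

Call a point *acceptable* for an individual if its price under $\theta$ is at most $\rho$ times that individual's minimum price, plus $1$. The next lemma describes how the model determines the individuals' choices.

**Lemma A.3.** *Only $C_i$ is acceptable for companion $i$. Only $A_i$ and $B_i$ can be acceptable for mover $i$. If $u_i\ge1$, then $A_i$ is not acceptable, and if $u_i\le-1$, then $B_i$ is not acceptable.*

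*Proof.* We use the bounds $\max\{0,-t\}\le\ln(1+e^{-t})\le\max\{0,-t\}+1$.

By (9), every individual's starting point has price at most $2WK+1$. A point owned by someone else has price at least $2\lambda D$, so it is unacceptable by the choice of $D$.

Now consider mover $i$. By (9), the price of $B_i$ lies in $[\lambda K_i,\lambda K_i+1]$, and the price of $S_i$ is at least $(\rho\lambda+1)K_i$. If $u_i\ge1$, then by (8) the price of $A_i$ is at least $(\lambda\gamma+2h)K_i-1$. By (7), each of these two lower bounds exceeds $\rho(\lambda K_i+1)+1$.

If $u_i\le-1$, then (8) gives $\theta\cdot A_i\ge-1$, so the price of $A_i$ is at most $\lambda\gamma K_i+2$. By (7), $\lambda K_i>\rho(\lambda\gamma K_i+2)+1$, so $B_i$ is unacceptable. ∎

The last lemma describes how the choices determine the model.

**Lemma A.4.** *Suppose every companion stays at $C_i$, and every mover chooses $B_i$ with probability $q_i$ and $A_i$ otherwise. Then, in the retrained model, $z_j$ is high if $q_j=1$ and low if $q_j=0$.*

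*Proof.* Restrict all vectors to the wire coordinates. There we have $B_i=A_i+K_iv_i$, $C_i=B_i/2$, and $\|B_i\|_\infty\le11K_i$. The two individuals of unit $i$ contribute
$$(1-q_i)\sigma(\theta\cdot A_i)A_i+q_i\sigma(\theta\cdot B_i)B_i+(\sigma(\theta\cdot C_i)-1)C_i$$
to $G$, where the scores are those of the full points.

Replace $\sigma(\theta\cdot B_i)$ by $1$ and $\sigma(\theta\cdot C_i)$ by $0$. By (9), each replacement changes each coordinate by at most $11K_ie^{-K_i}\le5$. Put $\phi_i=(1-q_i)\sigma(\theta\cdot A_i)+q_i\in[0,1]$. Then, up to an error of $10m$ in each coordinate, $G$ equals
$$\sum_i\Big[(\phi_i-\tfrac12)A_i+(q_i-\tfrac12)K_iv_i\Big]=\sum_jH_jv_j,$$
where
$$H_j=(q_j-\tfrac12)K_j+\omega^{-3}\sum_i(\phi_i-\tfrac12)K_iw_{ij}.$$
By (6), the second term of $H_j$ is at most $K_j/(2\omega)$ in absolute value.

If $q_j=1$, it follows that $H_j\ge(1-1/\omega)M/2$. By the choice of $M$,
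$$G[jB]\ge H_j-10m\ge F,\qquad G[jA]\le-\gamma H_j+10m\le-F.$$
Lemma A.2 gives $t_{jB}\le-a/\omega$ and $t_{jA}\ge a/\omega$, so $z_j\ge1/\omega$. If $q_j=0$, all signs are reversed. ∎

*Proof of Theorem 3.6.* For part 1, apply the construction to a Pure-Circuit instance and take any $(\rho,1)$-competitive mixed profile. By Lemma A.3, it has the form required by Lemma A.4, with $q_i=1$ whenever $u_i\ge1$ and $q_i=0$ whenever $u_i\le-1$. By Lemma A.4, the resulting vector $z$ solves the network.

To decode without computing $z$ exactly, assign to node $\nu$ the value $q_{(\nu,r)}$ if it lies in $\{0,1\}$, and $\bot$ otherwise. A node with value $1$ has $z_\nu$ high, and a node with value $0$ has $z_\nu$ low. An input of at least $1$ to the first unit of a chain forces $q=1$ along the whole chain, and an input of at most $-1$ forces $q=0$. The gate analysis in Lemma A.1 therefore shows that this assignment solves the circuit.

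For part 2, we reduce from the satisfiability of Boolean circuits made of NOR gates. For each input variable $\mu$, add a node $\bar\mu$ and the gates $\mu=\mathrm{NOR}(\bar\mu,\bar\mu)$ and $\bar\mu=\mathrm{NOR}(\mu,\mu)$. These allow $\mu$ to take either Boolean value. If $o$ is the output of the circuit, add a node $\nu$ with the gate $\nu=\mathrm{NOR}(\nu,o)$, which Boolean values can satisfy exactly when $o=1$. The resulting system has a Boolean solution if and only if the circuit is satisfiable. Apply the construction to this system.

A pure $(\rho,1)$-competitive profile has every $q_i\in\{0,1\}$, so the decoding above gives a Boolean solution. Hence no such profile exists when the circuit is unsatisfiable.

Conversely, suppose a Boolean solution exists. Leave the companions in place. Send each mover to $B_i$ if its chain belongs to a node with value $1$, and to $A_i$ otherwise. By Lemma A.4, each $z_i$ is high or low accordingly. The inputs defined in Lemma A.1 then satisfy $u_i\ge1$ for movers at $B_i$ and $u_i\le-1$ for movers at $A_i$. By Lemma A.3, each individual's assigned point is their only acceptable point, and hence their unique price minimizer. The retrained model is therefore a self-fulfilling prediction. ∎
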